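# The Value of Look-Ahead in Classification Trees with Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tree grown from the top down can choose each split after looking $k$ levels ahead. How close does this bring it to the best tree? We study this for arbitrary distributions and finite families of binary splits, when the competing tree gives each class at most $r$ leaves. At sufficient depth, an exhaustive entropy look-ahead has error at most $\rho(k,r)$ times that of the competitor, plus an arbitrarily small term. No rule that examines $k$ splits at a time can guarantee a smaller ratio. The ratio is finite exactly when $r<2^k$, and equals $\exp(\Theta(r/k^2))$ when $r\le 2^{k/2}$. For $0<\varepsilon\le1$, look-ahead of order $\sqrt{r/\varepsilon}$ is necessary and sufficient to guarantee the ratio $1+\varepsilon$ for every number of classes. For fixed $r$ and $\varepsilon$, the same analysis gives a polynomial-time learning algorithm with this ratio, again up to a small additive term. Its output is not a tree.

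**Keywords:** Trees, Classification, Splits, Look-ahead, Agnostic learning

## 1. Introduction

Breiman (1996) found the best split of a node when every division of its cases is allowed. The optimum keeps each class whole. Gini isolates the largest class, while entropy balances the children and, with many classes, has many near ties. Because the merit of a split depends on what is grown beneath it, he proposed combining entropy with a short look-ahead.

Experience with look-ahead has been mixed (Murthy & Salzberg, 1995; Esmeir & Markovitch, 2007). Blanc et al. (2023) and Babbar et al. (2025) give distributions on which additional search beats greedy growth, and Gao et al. (2026) compare a look-ahead rule with CART. Existing guarantees for greedy trees assume weak learnability (Kearns & Mansour, 1999; Choromanska & Langford, 2015), or monotone targets and product distributions (Blanc, Lange & Tan, 2020), or splits that never divide a class (Kosaraju et al., 1999). Others compare the tree with an additive model (Klusowski & Tian, 2024). Here we compare look-ahead with the best tree, without distributional assumptions.

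Let $(X,Y)$ have any distribution, with $Y\in\{1,\ldots,J\}$ and $J\ge2$. It may be the empirical distribution of a training set. Let $\mathcal S$ be a nonempty finite family of splits, that is, of $\{0,1\}$-valued functions of $X$. A tree $T$ has splits from $\mathcal S$ at its internal nodes and a class $j(\ell)$ at each leaf $\ell$. Its error is $R(T)=P(T(X)\ne Y)$.

Call $T$ an *$r$-tree* if no class labels more than $r$ leaves. Breiman's optimum splits generate 1-trees. An $r$-tree can have $rJ$ leaves and depth $rJ-1$, so with many classes it can be far larger than anything a look-ahead sees.

The rule we analyze is the following. At a node $t$, consider every complete tree $U$ of depth $k$, with repeated splits allowed. Let $U_i$ be the node at depth $i$ of $U$ that contains $X$. The mutual information $I(U_i;Y\mid t)$ is the decrease in entropy produced by the first $i$ levels. Put

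$$V(t)=\max_U\sum_{i=1}^k I(U_i;Y\mid t),$$

and split $t$ by the root split of any maximizer. Continue to depth $L$, ignore empty nodes, and label each leaf by its largest class. Call the result $\hat T_L$. For $k=1$ this is ordinary entropy splitting. We use natural logarithms and write $H$ for the entropy of $Y$.

The main result is that the error ratio of this rule against $r$-trees is the best possible, and is governed by $r/k^2$ rather than by the size of the competitor. For example, ordinary entropy splitting has ratio exactly 2 against 1-trees, and no finite ratio against 2-trees. Two-step look-ahead has a finite ratio against 3-trees, but not against 4-trees.

The proofs use the link between low-degree polynomials and distributions that agree on small sets of coordinates (Nisan & Szegedy, 1994; Bogdanov et al., 2016). For two classes, the expression $\exp(r/k^2)$ is familiar from threshold weights of decision lists (Beigel, 1994; Klivans & Servedio, 2006). Applied leaf by leaf, these methods need a degree that grows with $J$. The new step is Lemma 2, which controls all the leaves together and removes that dependence.

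Section 2 shows that the rule is minimax. Sections 3 and 4 bound the minimax ratio from above and below. Section 5 bounds the depth $L$, and there entropy and gini differ. Section 6 gives the learning algorithm, and Section 7 concludes.

## 2. Entropy Look-Ahead Is Minimax

For a distribution with class proportions $\mathbf p$, let $m$ be a largest class and put $e=1-p_m$. Let $G$ be the largest decrease in entropy obtainable from a tree of depth at most $k$. We write $e(t)$ and $G(t)$ for these quantities in node $t$.

Call a distribution *$k$-blind* if the answers to any $k$ splits are jointly independent of $Y$. This is equivalent to $G=0$. Define $\rho(k,r)$ to be the smallest constant such that

$$e\le\rho(k,r)\,R(T)$$

for every $J$, every family of splits, every $k$-blind distribution and every $r$-tree $T$. If there is no such constant, put $\rho(k,r)=\infty$.

A *$k$-local rule* starts at the root and repeatedly chooses a terminal node and a split for it, possibly at random. It may consult only the joint distribution of $Y$ and any $k$ splits within each node created so far. This covers $k$-step look-ahead with any criterion computed from class counts.

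**THEOREM 1.**

*(a) Suppose $\rho(k,r)<\infty$ and $\delta>0$. There is an $L_0$, depending only on $k,r,J,\delta$, such that for every distribution, every $\mathcal S$, every $r$-tree $T$ and every $L\ge L_0$,*
$$R(\hat T_L)\le\rho(k,r)R(T)+\delta .$$

*(b) Suppose $0\le\rho<\rho(k,r)$. There are $J$ and $\delta>0$ with the following property. For every $L$ and every $k$-local rule that grows a tree of depth at most $L$, some $J$-class problem has an $r$-tree $T$ for which the rule's expected error is at least $\rho R(T)+\delta$.*

Let $t_n$ be the node at depth $n$ of $\hat T_L$ that contains $X$. We first show that the rule cannot postpone an available gain indefinitely.

**LEMMA 1.** *For some $n<L$, $\;E\,G(t_n)\le k^2H/L$.*

**Proof:** Let $U$ be the maximizer used at $t$, and let $\theta(t)$ be the gain of its root split. For a child $t'$, let $I_i(t')$ be the gain of the first $i$ levels of $U$ below $t'$. By the chain rule,

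$$V(t)=k\theta(t)+E\Big[\sum_{i=1}^{k-1}I_i(t')\,\Big|\,t\Big].$$

The $I_i(t')$ are nondecreasing in $i$. Adding an arbitrary last level below $t'$ therefore shows that $\sum_{i<k}I_i(t')\le(1-1/k)V(t')$.

Put $v_n=E\,V(t_n)$, and let $H_n$ be the average entropy of the nodes at depth $n$. We have shown that

$$v_n\le k(H_n-H_{n+1})+(1-1/k)v_{n+1}.$$

Summing over $n<L$ and using $v_L\le kH_L$ gives

$$\frac1k\sum_{n<L}v_n\le k(H-H_L)+(k-1)H_L\le kH.$$

Since $G\le V$, the lemma follows. ■

**Proof of Theorem 1:** (a) An $r$-tree has one of finitely many labelled shapes. For each shape, the joint distribution of $Y$ and the answers at the internal nodes lies in a compact simplex. Let $G'\le G$ be the largest depth-$k$ gain using only these answers. It is continuous on the simplex.

The closed set on which $e-\rho(k,r)R(T)\ge\delta/2$ contains no $k$-blind point. So $G'\ge\eta$ on this set, for some $\eta>0$ depending only on $k,r,J,\delta$. Hence every distribution satisfies

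$$e\le\rho(k,r)R(T)+\delta/2+G/\eta .$$

Apply this within each node at the depth $n$ given by Lemma 1, and average. Refining a tree does not increase its error, so $R(\hat T_L)\le E\,e(t_n)$. Thus $L_0=2k^2\log J/(\eta\delta)$ suffices.

(b) Choose a $k$-blind pair $(X^0,Y)$ and an $r$-tree with $e-\rho R(T)=2\delta>0$. We may take $X^0$ to be the vector of answers to the splits. Let $X$ consist of $N$ blocks, and let the splits be its coordinates. Block $i$ is $X^0$. The other blocks are independent copies of $X^0$, independent also of $(X^0,Y)$.

Compare this with the null problem, in which all $N$ blocks are independent copies, independent of $Y$. In any node defined without block $i$, blindness makes all the tables available to the rule identical in the two problems. So the rule behaves identically until it first splits on block $i$.

On the null problem it makes fewer than $2^L$ splits. Hence for some $i$ it uses block $i$ with probability at most $2^L/N$. A tree that avoids block $i$ has error at least $e$. Take $N\ge2^L/\delta$. ■

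## 3. The Ratio Does Not Grow with the Number of Classes

**THEOREM 2.** *Let $k,r\ge1$.*

*(a) $\rho(k,r)$ is finite if and only if $r<2^k$.*

*(b) $\rho(k,r)\ge\max\{1+r/(4k^2),\;2^{\lfloor r/(12k^2)\rfloor}\}$.*

*(c) If $k^2>20r$, then $\rho(k,r)\le(1-20r/k^2)^{-1}$.*

*(d) There is an absolute constant $C$ such that, whenever $r\le2^{k/2}$,*
$$\frac{r}{35k^2}\le\log\rho(k,r)\le\frac{Cr}{k^2}.$$

This section proves the upper bounds, and Section 4 the lower bounds.

Say that $x$ *obeys* an edge of $T$ if the split at the top of the edge sends $x$ along it. This makes sense whether or not $x$ reaches that edge. Say that a leaf $\ell'$ *beats* another leaf $\ell$ at $x$ if $x$ obeys the edge that leads toward $\ell'$ from their last common ancestor. Given leaf weights $w_\ell\ge0$ with $\sum w_\ell\le1$, define

$$z_\ell(x)=\sum_{\ell'\text{ beats }\ell\text{ at }x}w_{\ell'}. \tag{3.1}$$

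This is an affine function of the answers to the splits. So if $Q$ is a polynomial of degree at most $k$, then $Q(z_\ell(x))$ is a linear combination of functions of at most $k$ splits. Under a $k$-blind distribution it has the same mean in every class.

Call a polynomial $Q$ *admissible* if $Q(0)=1$ and $Q$ is nonnegative and nonincreasing on $[0,1]$. Write $\int Q$ for its integral over $[0,1]$.

**LEMMA 2.** *The leaf containing $x$ has $z_\ell(x)=0$. For every $x$ and every admissible $Q$,*

$$\sum_\ell w_\ell\,Q(z_\ell(x))\le\max_\ell w_\ell+\int Q .$$

**Proof:** Traverse $T$ depth first, always taking first the edge that $x$ obeys. Then $\ell'$ beats $\ell$ exactly when it is visited earlier, and the leaf containing $x$ is visited first. So the intervals $[z_\ell,z_\ell+w_\ell]$ lie end to end in $[0,1]$, and the left side is a Riemann sum. Its term for $\ell$ exceeds the integral over the corresponding interval by at most

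$$w_\ell\,[Q(z_\ell)-Q(z_\ell+w_\ell)].$$

The differences in brackets add up to at most 1. ■

**LEMMA 3.** *For every $k\ge1$ there is an admissible $Q_k$ of degree at most $k$ with $\int Q_k\le10/k^2$. The absolute values of its coefficients add up to at most $6^k$.*

The construction is classical and is given in the Appendix.

We now turn Lemma 2 into an inequality between errors. Let $T$ be an $r$-tree and $\mathbf p$ any probability vector, with $m$ and $e$ as before. Put

$$q_j=\min(p_j,e),\qquad u_j=\frac{q_j}{2e},\qquad w_\ell=\frac{u_{j(\ell)}}{r}, \tag{3.2}$$

with $u_j=0$ if $e=0$. Since $\sum q_j\le2e$, the weights add up to at most 1. For $0\le c\le1$, define functions of a class $y$ by

$$
\begin{array}{lll}
\xi_j=1[y=j]-p_j, & \tau=(1-c)(p_m-1[y=m]), & \text{if } p_m\le1/2,\\[4pt]
\xi_j=1[y=j]-\dfrac{p_j}{p_m}1[y=m],\quad & \tau=c\Big(\dfrac{1[y=m]}{p_m}-1\Big), & \text{if } p_m>1/2.
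\end{array}
$$

Each takes values in $[-1,1]$ and has mean zero when $y$ is drawn from $\mathbf p$.

**LEMMA 4.** *If $Q$ is admissible and $2r\int Q\le c\le1$, then for all $x$, $y$ and $\mathbf p$,*

$$(1-c)\,1[y\ne m]\le1[y\ne T(x)]+\tau+\sum_\ell Q(z_\ell(x))\,\xi_{j(\ell)}. \tag{3.3}$$

**Proof:** Let $F_j$ be the sum of $Q(z_\ell(x))$ over the leaves labelled $j$. Lemma 2 gives

$$F_j\ge1[j=T(x)],\qquad\sum_jq_jF_j\le q_m+ce. \tag{3.4}$$

Suppose $p_m\le1/2$. Then $q_j=p_j$ for all $j$, and the last sum in (3.3) is

$$F_y-\sum_jp_jF_j\ge1[y=T(x)]-p_m-ce.$$

So the right side of (3.3) is at least $(1-c)e+\tau=(1-c)1[y\ne m]$.

Suppose $p_m>1/2$. Then $q_m=e$, and $q_j=p_j$ for $j\ne m$. If $y\ne m$, the last sum is $F_y$ and $\tau=-c$, which gives (3.3). If $y=m$, then $\tau=ce/p_m$, and by (3.4) the last sum is

$$-\frac1{p_m}\sum_{j\ne m}p_jF_j\ge-\frac e{p_m}\big(1[m\ne T(x)]+c\big).$$

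Since $e<p_m$, the right side of (3.3) is nonnegative. ■

**Proof of Theorem 2(c):** Take $Q=Q_k$ and $c=20r/k^2$, and let $\mathbf p$ be the class proportions of a $k$-blind distribution. The last two terms of (3.3) have mean zero. Hence $(1-c)e\le R(T)$. ■

When $r$ is large compared with $k^2$, we apply Lemma 2 to one block of leaves at a time. The ordering by light edges below follows the conversion of trees into decision lists by Blum (1992). The use of blocks follows Klivans and Servedio (2006).

**LEMMA 5.** *Let $1\le\nu\le k$ be an integer, and let $Q$ be admissible of degree at most $k-\nu$. Suppose that $h\ge\max(1/2,\,r2^{-\nu})$ and that $\kappa=\min(h,\ 1/2+h\int Q)<1$. Then*

$$\rho(k,r)\le(1-\kappa)^{-(1+2r/h)}.$$

**Proof:** Take a $k$-blind distribution with $e>0$, and an $r$-tree $T$. Replace the class proportions by $q_j/\sum_i q_i$, keeping the distribution of $X$ within each class. The new distribution is $k$-blind, and no class has proportion above $1/2$. The old error of $T$ is at least $\sum q_i\ge e$ times the new error. So it suffices to prove $R(T)\ge(1-\kappa)^{1+2r/h}$ when all $p_j\le1/2$.

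Give leaf $\ell$ the mass $p_{j(\ell)}$. The total mass is at most $r$. At each internal node, call the edge to the child of smaller mass *light*, breaking ties arbitrarily. List the leaves depth first, taking light edges first.

Divide this list into *atoms*. The leaves below the $\nu$-th light edge of a path form one atom. A leaf whose path has fewer than $\nu$ light edges is an atom by itself. Each atom is an interval of the list and has mass at most $h$. Pack consecutive atoms greedily into blocks of mass at most $h$. Any two adjacent blocks have total mass above $h$, so the number of blocks is $N\le1+2r/h$.

Let $A_\ell(x)$ be the indicator that $x$ obeys the first $\nu$ light edges on the path to $\ell$, or all of them if there are fewer. Clearly $A_\ell(x)=1$ when $x$ lies in $\ell$. If $x$ lies in a later atom, its path leaves the path to $\ell$ where the latter takes one of these light edges. Then $A_\ell(x)=0$.

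Fix block $i$. In (3.1), use the weights $p_{j(\ell)}/h$ on this block and zero elsewhere. Put

$$F_j(x)=\sum_{\ell\in\text{block }i,\ j(\ell)=j}A_\ell(x)\,Q(z_\ell(x)).$$

If $x$ lies in block $i$, then $F_{T(x)}(x)\ge1$. By Lemma 2 and the bound $Q\le1$, the sum $\sum_jp_jF_j(x)$ is at most $\kappa$. This sum vanishes when $x$ lies in a later block.

Let $M_i$ be the probability that $T(X)\ne Y$ or $X$ lies in one of the first $i$ blocks. Each $F_j$ is a linear combination of functions of at most $k$ splits, so blindness gives

$$M_i-M_{i-1}\le E\,F_Y(X)=E\sum_jp_jF_j(X)\le\kappa M_i .$$

Since $M_0=R(T)$ and $M_N=1$, we get $R(T)\ge(1-\kappa)^N$. ■

**Proof of the upper bounds in Theorem 2(a) and (d):** If $r<2^k$, use Lemma 5 with $\nu=k$, $Q=1$ and $h=1-2^{-k}$. This proves finiteness.

For (d), suppose first that $r/k^2\le1/40$. Then (c) gives $\log\rho\le40r/k^2$.

Suppose next that $r/k^2>1/40$ and $k\ge14$. Put $k'=\lfloor k/2\rfloor$, and take $\nu=k-k'$, $Q=Q_{k'}$ and $h=k'^2/40$. Then $h\ge1\ge r2^{-\nu}$ and $\kappa\le3/4$. Since $k'\ge k/3$,

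$$\log\rho\le(1+720r/k^2)\log4\le760\,(r/k^2)\log4 .$$

Only finitely many pairs $(k,r)$ remain, and $\rho$ is finite for each of them. ■

## 4. Specific Blind Distributions

In this section $X$ is binary and the splits are its coordinates. Write $\alpha\equiv\beta$ if two measures give the same integral to every monomial of degree at most $k$. A distribution is $k$-blind when its class distributions are all equivalent in this sense.

If $r\ge2^k$, let $Y$ be the parity of $k+1$ fair bits. This is $k$-blind, and the complete tree has no error and $2^k$ leaves per class. This finishes the proof of Theorem 2(a).

**Proof of Theorem 2(b):** Put $z_i=(1-\cos(i\pi/k))/2$ for $0\le i\le k$. Lagrange interpolation gives numbers $\gamma_i$, alternating in sign, such that

$$P'(0)=\sum_i\gamma_iP(z_i)$$

for every polynomial $P$ of degree at most $k$. Let $C_k$ be the Chebyshev polynomial. Taking $P(z)=C_k(1-2z)$, for which $P(z_i)=(-1)^i$ and $P'(0)=-2k^2$, shows that $\sum|\gamma_i|=2k^2$.

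*Many classes.* Let the $J$ classes be equally likely, and let $X$ be an array with $J$ rows and $r$ columns. Define two distributions for each class $y$ and each $z\in[0,1]$:

- Under $\mu^1_{y,z}$, row $y$ has independent Bernoulli$(z)$ entries. Each other row, independently, has such entries with probability $1/2$ and is zero otherwise.
- Under $\mu^0_{y,z}$, row $y$ is zero and the other rows are as before.

The sum $\mu^1_{y,z}+\mu^0_{y,z}$ does not depend on $y$.

Let $\sigma_y$ put unit mass on each of the $r$ arrays that have a single 1, located in row $y$. Give class $y$ the distribution

$$\frac1{r+4k^2}\Big[\sigma_y+\sum_i(|\gamma_i|-\gamma_i)\,\mu^1_{y,z_i}+\sum_i(|\gamma_i|+\gamma_i)\,\mu^0_{y,z_i}\Big]. \tag{4.1}$$

The part of the bracket that depends on $y$ is

$$\sigma_y-\sum_i\gamma_i(\mu^1_{y,z_i}-\mu^0_{y,z_i}).$$

Consider a product of $n$ distinct coordinates, where $1\le n\le k$. If it does not meet row $y$, both terms integrate it to zero. If it meets row $y$ and $b$ other rows, its integral is

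$$1[n=1]-2^{-b}\sum_i\gamma_iz_i^n=0,$$

because $\sum_i\gamma_iz_i^n=1[n=1]$, and $b=0$ when $n=1$. So the distribution is $k$-blind.

Let $T$ read the entries in order and report the row of the first 1. It reports the last row if all entries before the final one are zero. This is an $r$-tree, and it is correct on the support of $\sigma_y$. Hence $R(T)\le4k^2/(r+4k^2)$, while $e=1-1/J$. Letting $J\to\infty$ gives $\rho(k,r)\ge1+r/(4k^2)$.

*Two classes.* This part recasts the lower bound of Beigel (1994) in terms of distributions; see also Thaler (2016).

Use (4.1) with two rows of length $n=12k^2$. Let $\alpha$ and $\beta$ be the distributions of the first row in classes 2 and 1 respectively. Then $\alpha\equiv\beta$, $\alpha(0)\ge3/4$ and $\beta(0)\le1/4$. Restrict both to nonzero vectors and divide by $\alpha(0)-\beta(0)$. This gives measures $\alpha'$ and $\beta'$ on the nonzero vectors such that

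$$\delta_0+\alpha'\equiv\beta',$$

where $\delta_0$ is the unit mass at zero. The mass of $\alpha'$ is at most $1/2$.

Let $N=\lfloor r/n\rfloor$, which we may assume positive. On arrays with $N$ rows of length $n$, define

$$\omega_i=\alpha'^{\otimes i}\otimes\delta_0^{\otimes(N-i)},\qquad\omega_i'=\alpha'^{\otimes(i-1)}\otimes\beta'\otimes\delta_0^{\otimes(N-i)}.$$

Both are supported on arrays whose last nonzero row is $i$. Also $\omega_i'\equiv\omega_{i-1}+\omega_i$, so

$$\omega_0+\sum_{i=1}^N(-1)^i\omega_i'-(-1)^N\omega_N\equiv0 .$$

Assign the terms with a plus sign to the class "even" and the others to the class "odd". The two measures have the same total mass, which is at least 1. Normalize them and make the classes equally likely. The result is $k$-blind.

Let $T$ read the array backward until it finds a 1 and report the parity of that row, with "even" for the zero array. It has at most $nN\le r$ leaves per class and errs only on $\omega_N$. Thus $R(T)\le2^{-N}/2$ and $e=1/2$, so $\rho(k,r)\ge2^N$. ■

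The lower bound in Theorem 2(d) follows by using the first bound in (b) when $r/k^2\le12$ and the second otherwise.

## 5. Entropy Needs Little Depth

Theorem 1 gives no explicit value for $L_0$. When the look-ahead is long enough to make the ratio close to 1, the depth can be bounded as follows.

**THEOREM 3.** *For every distribution, every $\mathcal S$, every $k,L\ge1$ and every $r$-tree $T$ of depth at most $D$,*

$$\Big(1-\frac{40r}{k^2}\Big)R(\hat T_L)\le R(T)+r\,k^6\,36^k\,\frac{DH}{L}, \tag{5.1}$$

$$\Big(1-\frac{4r}{k}\Big)R(\hat T_L)\le R(T)+2r\,k^5\,\frac{DH}{L}. \tag{5.2}$$

The first bound uses the optimal order of look-ahead. The second uses more look-ahead and has a polynomial constant. In both, the classes enter only through $D$ and $H\le\log J$.

**Proof:** Write an admissible $Q$ of degree at most $k$ in Bernstein form,

$$Q(z)=\sum_{i=0}^k\beta_i\binom ki z^i(1-z)^{k-i},\qquad B=\max_i|\beta_i|.$$

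Let $\mathbf p$ be the true class proportions, and use the weights (3.2). The Appendix shows that every distribution satisfies

$$E\sum_\ell Q(z_\ell(X))\,\xi_{j(\ell)}\le krB\sqrt{12\,e\,G\,D}. \tag{5.3}$$

Suppose $2r\int Q\le c<1/2$. Apply (3.3) and (5.3) within each node at the depth $n$ given by Lemma 1, and average. With $\bar e=E\,e(t_n)$ and $K=12k^4r^2B^2DH/L$, the Cauchy–Schwarz inequality gives

$$(1-c)\bar e\le R(T)+\sqrt{\bar eK}\le R(T)+c\bar e+\frac K{4c}.$$

Therefore $(1-2c)R(\hat T_L)\le R(T)+K/(4c)$.

For (5.1), take $Q=Q_k$ and $c=20r/k^2$. The Bernstein coefficients of each power $z^i$ lie in $[0,1]$, so $B\le6^k$. For (5.2), take $Q=(1-z)^k$ and $c=2r/k$, so that $B=1$. If $c\ge1/2$, the claimed inequality is trivial. ■

For the ordinary entropy rule the constant can be found exactly.

**PROPOSITION.** *$\rho(1,1)=2$. Moreover, if $k=1$ and $T$ is a 1-tree of depth at most $D$, then*

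$$R(\hat T_L)\le2R(T)+2\sqrt{DH/L}.$$

The proof is in the Appendix.

This bound fails for gini. Let $X=Y$ be uniform on $J$ classes, and allow all splits. A 1-tree of depth $\lceil\log_2J\rceil$ has no error. By the proposition of Breiman (1996), removing a single largest class is gini-optimal at every node. The tree grown this way has error $1-(L+1)/J$ at each depth $L<J$.

## 6. The Same Ratio Can Be Learned from Examples

The tree $\hat T_L$ may have $2^L$ leaves, so a small training error need not carry over to new cases. But (3.3) holds for any forecast $\mathbf p$, whether or not it comes from a node. This leads to a learning algorithm.

Let $d=|\mathcal S|$. We count evaluations of splits and real arithmetic operations, including exponentials, at unit cost.

**THEOREM 4.** *Let $0<\varepsilon\le1$ and $k=\lceil\sqrt{40r/\varepsilon}\,\rceil$. For each $n$ there is a randomized algorithm that predicts each $y_i$ from $x_i$ and the earlier examples, using $n(dJ)^{O(k)}$ operations per example. On every sequence of $n$ examples and for every $r$-tree $T$, its expected number of mistakes is at most*

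$$(1+\varepsilon)\,\#\{i:T(x_i)\ne y_i\}+J^{O(k)}\sqrt{n\log 2d}.$$

*Consequently, for $0<\delta<1$, a sample of $J^{O(k)}\delta^{-2}\log2d$ independent examples from any distribution yields a randomized classifier with expected error at most $(1+\varepsilon)\min_TR(T)+\delta$, the minimum being over $r$-trees.*

For fixed $r$ and $\varepsilon$, the time is polynomial in $d$, $J$ and $1/\delta$.

This does not follow by learning the classes one at a time. A single class may be a long conjunction, and for agnostic learning of conjunctions, polynomial regression (Kalai et al., 2008) and its improvement by Diakonikolas et al. (2025) take superpolynomial time. The closest published result we know is that of Emamjomeh-Zadeh et al. (2021). They obtain ratio $O(\log J)$ against rankings, which are a special kind of 1-tree.

The algorithm uses the method of calibrated forecasting (Foster & Vohra, 1998), with tests that are polynomials in a transformed forecast, in the spirit of Gopalan et al. (2022).

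**Proof:** We use the following property of exponential weights (Cesa-Bianchi & Lugosi, 2006, Theorem 2.2). Suppose $N$ options receive gains in $[-1,1]$ for $n$ steps. The gains may depend on the current distribution over the options. Then the total gain of each option exceeds the total expected gain under the successive distributions by at most $\sqrt{2n\log N}$.

Take $Q=Q_k$ and $c=20r/k^2\le\varepsilon/2$. A *literal* is a split or its complement. A *test* is a function of $(x,\mathbf p,y)$ that is either $\tau$ or has the form

$$\pm\,\xi_j\prod_{a=1}^bu_{j_a}\lambda_a(x),\qquad0\le b\le k,$$

where the $\lambda_a$ are literals. There are $N=(dJ)^{O(k)}$ tests. Each lies in $[-1,1]$ and has mean zero when $y$ is drawn from $\mathbf p$.

By (3.1) and (3.2), $z_\ell$ is a sum of at most $rJ$ terms of the form $u_j\lambda(x)/r$. Expanding $Q$ shows that the last two terms of (3.3) form a nonnegative combination of tests. The coefficients depend on $T$ but not on $(x,\mathbf p,y)$. They add up to at most

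$$K=1+rJ(6J)^k=J^{O(k)}.$$

The algorithm runs exponential weights over the tests. Given $x_i$, let $\psi(\mathbf p,y)$ be the average test at $x_i$ under the current distribution. It then proceeds as follows.

1. Run a second copy of exponential weights, over the $J$ classes, for $n$ steps. When its distribution is $\mathbf p^{(a)}$, give class $y$ the gain $\psi(\mathbf p^{(a)},y)$.
2. Choose $a$ uniformly and predict the largest class of $\mathbf p^{(a)}$.
3. On seeing $y_i$, give each test its average value over the points $(x_i,\mathbf p^{(a)},y_i)$, $1\le a\le n$.

Every expected gain in step 1 is zero. So for every $y$,

$$\frac1n\sum_a\psi(\mathbf p^{(a)},y)\le\sqrt{2\log J/n}.$$

With $y=y_i$, the left side is the expected gain of the outer copy. Hence the total gain of each test is at most $2\sqrt{2n\log N}$.

Average (3.3) over $a$ and sum over the examples. This gives

$$(1-c)\,E[\text{mistakes}]\le\#\{i:T(x_i)\ne y_i\}+2K\sqrt{2n\log N}.$$

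Since $(1-c)^{-1}\le1+\varepsilon$, the first claim follows. For the second, run the algorithm on the sample and keep the predictor from a uniformly chosen round. Its expected error is the expected number of mistakes divided by $n$. ■

## 7. Discussion and Conclusions

The look-ahead needed to compete with a tree is controlled by how many leaves that tree spends on one class. With $r$ leaves per class, some finite error ratio can be guaranteed once $k>\log_2r$. A ratio near 1 requires $k$ of order $\sqrt r$, and beyond that the excess falls like $r/k^2$. Adding classes makes the competitor larger but does not raise these requirements. For fixed $r$ and a long enough look-ahead, the depth that entropy needs for a given additive error is at most proportional to $D\log J$.

Our rule differs from Breiman's proposal in two ways. First, it adds the gains at depths $1,\ldots,k$, where he used only the final gain. His score also satisfies Lemma 1, for $L\ge k$, if the whole maximizing subtree is kept. In that case the gains at depths $0,k,2k,\ldots$ add up to at most $H$. So our upper bounds hold for that version too.

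Second, our rule searches all splits, where he kept only the best few. The guarantees do not survive such a shortlist. If $Y$ is the parity of two fair bits, all one-step gains are zero, and irrelevant splits can fill the list.

Several questions remain. We have not determined the order of $\log\rho(k,r)$ when $2^{k/2}<r<2^k$, or the sharp constant in front of $r/k^2$. Theorems 1 and 3 concern the distribution on which the tree is grown. Theorem 4 covers new cases, but its classifier is not a tree, and we do not know whether a small tree with the same guarantee can be found as quickly.

## Appendix

**Proof of Lemma 3:** Let $n=\lceil k/2\rceil$, let $P_n$ be the Legendre polynomial of degree $n$, and let $\zeta$ be the smallest zero of $P_n(1-2z)$. Put $g(z)=P_n(1-2z)/(z-\zeta)$ and

$$Q_k(z)=\int_z^1g^2\Big/\int_0^1g^2 .$$

This is admissible and has degree $2n-1\le k$. Since $g$ has degree $n-1$, orthogonality gives $\int_0^1(z-\zeta)g^2=0$. Therefore

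$$\int Q_k=\int_0^1zg^2\Big/\int_0^1g^2=\zeta .$$

The largest zero of $P_n$ is $\cos\vartheta$ with $0<\vartheta\le2\pi/(2n+1)$ (Szegő, 1975, Theorem 6.21.2). Hence $\zeta=\sin^2(\vartheta/2)\le\pi^2/k^2$.

V. Markov's inequality says that a polynomial of degree at most $k$, bounded by 1 on $[-1,1]$, has its $i$-th derivative bounded there by $C_k^{(i)}(1)$ (Rivlin, 1990). So the absolute values of the coefficients of $Q_k$ add up to at most

$$\sum_i\frac{2^iC_k^{(i)}(1)}{i!}=C_k(3)\le6^k. \qquad ■$$

**Derivation of (5.3):** We may assume $e>0$ and ignore classes with $p_j=0$. For an edge $f$ of $T$, let $b_f$ be the weight of the leaves below $f$, and $a_f$ the weight below its sibling edge. Then $z_\ell(x)$ is the sum of $a_f$ over the edges on the path to $\ell$ that $x$ disobeys. Also

$$\sum_fa_fb_f=\sum_{\ell\ne\ell'}w_\ell w_{\ell'}\le1,\qquad\sum_fa_f=\sum_fb_f\le D. \tag{A.1}$$

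Fix a leaf $\ell$ and draw $k$ items independently. Each item is an edge $f$ on the path to $\ell$ with probability $a_f$, and is blank with the remaining probability. Let $\pi_\ell(\sigma)$ be the probability of the sequence $\sigma$. Put $\phi_\sigma(x)=\beta_i$, where $i$ is the number of items in $\sigma$ that are edges disobeyed by $x$. This number is binomial with parameters $k$ and $z_\ell(x)$, so

$$Q(z_\ell(x))=\sum_\sigma\pi_\ell(\sigma)\,\phi_\sigma(x).$$

Define $\Delta_j(\sigma)=E[\phi_\sigma(X)\xi_j]/p_j$. Let $\mu_j$ be the mean of $\phi_\sigma$ in class $j$, and $\mu$ its overall mean. Then $\Delta_j=\mu_j-\mu$ if $p_m\le1/2$, and $\Delta_j=\mu_j-\mu_m$ otherwise.

The function $\phi_\sigma$ depends on at most $k$ splits and is bounded by $B$. Pinsker's inequality therefore gives $\sum p_j(\mu_j-\mu)^2\le2B^2G$. Replacing $\mu$ by $\mu_m$ multiplies this sum by at most $1+1/p_m$. So in both cases

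$$\sum_jp_j\Delta_j(\sigma)^2\le6B^2G .$$

Note also that $\Delta_j=0$ whenever $q_j\ne p_j$.

The blank sequence has all $\Delta_j=0$. Any other sequence has a deepest edge $f$, and $\pi_\ell(\sigma)=0$ unless $\ell$ lies below $f$. In that case $\pi_\ell(\sigma)\le\pi_f(\sigma)$, where $\pi_f$ is defined like $\pi_\ell$ but from the path that ends with $f$. This holds because shortening the path only increases the probability of a blank. The sequences that contain $f$ have total $\pi_f$-probability at most $ka_f$.

Let $n_j\le r$ be the number of leaves below $f$ labelled $j$. By (3.2),

$$\sum_jq_jn_j^2\le r\sum_jq_jn_j=2r^2e\,b_f .$$

By Cauchy–Schwarz,

$$\sum_jn_jp_j|\Delta_j(\sigma)|\le rB\sqrt{12\,e\,G\,b_f}.$$

So the left side of (5.3) is at most $krB\sqrt{12eG}\,\sum_fa_f\sqrt{b_f}$. By (A.1) and Cauchy–Schwarz, the last sum is at most $\sqrt D$. ■

**Proof of the proposition:** Use the weights $w_\ell=p_{j(\ell)}$, and let $W\le1$ be their sum. Put $F_j=1-z_\ell$ if class $j$ labels the leaf $\ell$, and $F_j=0$ if it labels no leaf. Of any two leaves exactly one beats the other, so

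$$\sum_jp_jF_j(x)=W-\tfrac12\Big(W^2-\sum_\ell w_\ell^2\Big)\le\tfrac12\Big(1+\sum_jp_j^2\Big)\le1-\frac e2 .$$

For an edge $f$, let $\Delta_j(f)$ be the probability of obeying $f$ in class $j$, minus the overall probability of obeying it. Pinsker's inequality gives $\sum p_j\Delta_j(f)^2\le G/2$. Also $\sum a_fb_f\le1-\sum p_j^2\le2e$. Hence

$$E\,F_Y(X)-E\sum_jp_jF_j(X)=\sum_fa_f\sum_{\ell\text{ below }f}p_{j(\ell)}\Delta_{j(\ell)}(f)\le\sqrt{G/2}\,\sum_fa_f\sqrt{b_f}\le\sqrt{eDG}.$$

Since $E\,F_Y(X)\ge1-R(T)$, this gives

$$e\le2R(T)+2\sqrt{eDG}.$$

Setting $G=0$ shows that $\rho(1,1)\le2$. Averaging over the nodes at the depth given by Lemma 1, and using $e\le1$ under the root, gives the stated bound on $R(\hat T_L)$.

For the lower bound, let $Y$ be uniform on $\{-1,1\}^n$. Let $X=\pm Y$, with one independent fair sign for the whole vector, and split on coordinates. This distribution is 1-blind. The tree that reads every coordinate and reports $X$ is a 1-tree with error $1/2$, while $e=1-2^{-n}$. Let $n\to\infty$. ■
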